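# On the Proof of the Superlinear Convergence Bound for MINRES

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the bound of Simoncini and Szyld for the superlinear convergence of MINRES on $Ax=b$, with $A$ real, symmetric and nonsingular. The bound concerns a simple eigenvalue and a harmonic Ritz value different from all the other eigenvalues. It is obtained, with the same constant, by comparing two step lengths in a single Richardson step. The underlying idea, an exchange of roots, is that of van der Sluis and van der Vorst. The simplification lies in the estimate, which needs neither eigenvector expansions of the residuals nor an auxiliary quotient of polynomials.

## 1.1 Introduction

The MINRES method of Paige and Saunders [5] solves a linear system

$$Ax=b, \tag{1.1}$$

where the $n\times n$ matrix $A$ is real, symmetric, nonsingular and possibly indefinite, by minimizing the residual norm over growing Krylov subspaces. Its convergence often speeds up during the iteration. Simoncini and Szyld [7, Theorem 1] explained this by comparing the iteration with a second one, started from the current residual with one eigencomponent deleted. The first residual norm is at most $F_m$ times the second, and $F_m$ tends to one as a harmonic Ritz value tends to the deleted simple eigenvalue.

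The purpose of this note is to show that their theorem reduces to an inequality between two polynomials of degree one. All the other factors, from both iterations, can be absorbed in one vector whose components never have to be computed. The proof in [7] is already short, so the gain is modest. In particular, the vector with which the optimal residual is compared is the classical one from [8], and no new mechanism is claimed.

Notation is fixed in Section 1.2, and earlier arguments are recalled in Section 1.3. Section 1.4 contains the proof, its version for a group of eigenvalues, and two examples on the limits of the bound. Rounding errors are not considered.

## 1.2 Notation and preliminaries

Let $x_0$ be an initial guess for (1.1), and let $r_0=b-Ax_0$. Denote by $\mathcal P_\ell$ the set of polynomials $p$ with $\deg p\le \ell$ and $p(0)=1$. The residuals of the vectors in $x_0+\mathcal K_\ell(A,r_0)$, where $\mathcal K_\ell(A,r_0)=\operatorname{span}\{r_0,\dots,A^{\ell-1}r_0\}$, form the set

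$$\mathcal R_\ell=\{p(A)r_0:\ p\in\mathcal P_\ell\}.$$

By definition, the MINRES residual $r_\ell$ is the element of $\mathcal R_\ell$ of least Euclidean norm. We write $r_\ell=p_\ell(A)r_0$, with $p_\ell\in\mathcal P_\ell$ of least degree.

As in [7], the *harmonic Ritz values* at step $\ell$ are the roots of $p_\ell$. They are nonzero because $p_\ell(0)=1$, and they are real; see [4]. (The latter fact can be dispensed with. If complex coefficients are allowed in $\mathcal P_\ell$, the least norm is unchanged, since taking real parts preserves $\mathcal R_\ell$ and does not increase the norm.)

A *Richardson step* of length $\alpha$ takes a residual $v$ to $(I-\alpha A)v$. It maps $\mathcal R_{\ell-1}$ into $\mathcal R_\ell$, and therefore

$$\|r_\ell\|\le\|(I-\alpha A)v\|\qquad\text{for all } v\in\mathcal R_{\ell-1}\text{ and all }\alpha. \tag{1.2}$$

Reading the linear factors of a residual polynomial as Richardson steps is standard; see, e.g., [3].

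Finally, let $(\lambda_k,z_k)$, $k=1,\dots,n$, with $n\ge2$, be eigenpairs of $A$ with the $z_k$ orthonormal. No ordering is imposed. The projector $P=I-z_1z_1^T$ commutes with $A$.

## 1.3 Known proofs of the bound

Bounds of this type originate with van der Sluis and van der Vorst [8], who treated Conjugate Gradients. Their idea is to move a root $\theta$ of the residual polynomial to the eigenvalue $\lambda_1$, that is, to use

$$\phi_m(t)=\frac{\theta}{\lambda_1}\,\frac{\lambda_1-t}{\theta-t}\,p_m(t). \tag{1.3}$$

Van der Vorst and Vuik [9] carried the idea to GMRES, and Cao [1] gave a version with harmonic Ritz values; see the account in [2, §2.3–2.4]. Xue and Elman [10] related the convergence of MINRES to a harmonic Ritz value for systems with one negative eigenvalue.

The proof of Simoncini and Szyld [7] expands four vectors in the eigenvector basis: $r_0$, $r_m$, and the first and last residuals of the comparison process. It then tests optimality with the product of (1.3) and the residual polynomial of that process, and compares two weighted sums of squares. Schaerer, Szyld and Torres [6] follow the same plan for block Conjugate Gradients.

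The argument closest to the one below is that of Dolean, Marchand, Modave and Raynaud [2, Lemma 2.5], for GMRES with a diagonalizable matrix. They also split off from $p_m$ the factors to be exchanged. For one eigenvalue, they then define a matrix $S$ by

$$Sz_1=0,\qquad Sz_k=\frac{1-\lambda_k/\lambda_1}{1-\lambda_k/\theta}\,z_k\quad(k\ge2),$$

and verify on each eigenvalue that $q(A)\phi_m(A)=q(A)Sp_m(A)$ for $q\in\mathcal P_j$. Their conclusion is a bound on $\|r_{m+j}\|/\|r_m\|$. For symmetric $A$, their identity also gives the theorem of [7], after one computes $\|S\|$ and notes that $S=SP$ commutes with $A$.

## 1.4 A one-step proof

The factors of a residual polynomial commute. Hence the Richardson step of length $1/\theta$, which belongs to the first $m$ iterations, may be postponed until after the $j$ iterations of the comparison process. Only this last step has to be examined.

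**Theorem 1** (Simoncini and Szyld [7])**.** *Let $A$ be real, symmetric and nonsingular, and let $\lambda_1$ be a simple eigenvalue. Let $\theta$ be a harmonic Ritz value at step $m$, different from $\lambda_2,\dots,\lambda_n$. Let $\bar r_j$ be the residual after $j$ MINRES iterations started from $\bar r_0=Pr_m$. Then, for every $j\ge0$,*

$$\|r_{m+j}\|\le F_m\|\bar r_j\|,\qquad 
F_m=\max_{k\ge2}\frac{|\theta|}{|\lambda_1|}\frac{|\lambda_1-\lambda_k|}{|\theta-\lambda_k|}
=\max_{k\ge2}\frac{|1-\lambda_k/\lambda_1|}{|1-\lambda_k/\theta|}.$$

*Proof.* We have $\bar r_j=Pq(A)p_m(A)r_0$ for some $q\in\mathcal P_j$. Splitting off the factor $1-t/\theta$ of $p_m$ gives $\bar r_j=P(I-A/\theta)v$ with $v\in\mathcal R_{m+j-1}$. Then

$$\|r_{m+j}\|\ \le\ \|(I-A/\lambda_1)v\|\ \le\ F_m\|P(I-A/\theta)v\|\ =\ F_m\|\bar r_j\|.$$

The first inequality is (1.2). The second holds for any vector $v$, since both matrices annihilate $z_1$, and their eigenvalues on $z_k$, $k\ge2$, satisfy $|1-\lambda_k/\lambda_1|\le F_m|1-\lambda_k/\theta|$. $\square$

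The statement in [7] is the case where $\lambda_1$ has least modulus and $\theta=\theta_1^{(m)}$ is the harmonic Ritz value nearest to it. The conditions that $A$ be nonsingular and that $\theta\ne\lambda_k$ for $k\ge2$ are implicit there, since otherwise $F_m$ is not defined. The cases $\theta=\lambda_1$, $\deg p_m<m$ and $\bar r_0=0$ need no separate treatment.

The vector $(I-A/\lambda_1)v$ equals $q(A)\phi_m(A)r_0$, the classical choice. However, the quotient (1.3), the four expansions and the weighted sums of [7] are not needed, and neither is the matrix $S$ of [2] or its identity. The eigenvectors enter once, in an inequality of degree one that does not involve the iteration.

It is remarked in [7] that the bound extends to a group of eigenvalues; see also [2]. The same proof applies, with several steps postponed.

**Proposition 1.** *Let $A$ be real, symmetric and nonsingular. Let $\mu_1,\dots,\mu_s$ be distinct eigenvalues of $A$, of any multiplicities, and let the set $\Lambda'$ of the remaining eigenvalues be nonempty. Let $\theta_1,\dots,\theta_s\notin\Lambda'$ be distinct harmonic Ritz values at step $m$, and put*

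$$f(t)=\prod_{i=1}^s(1-t/\mu_i),\qquad g(t)=\prod_{i=1}^s(1-t/\theta_i),\qquad F=\max_{\lambda\in\Lambda'}\frac{|f(\lambda)|}{|g(\lambda)|}.$$

*Let $P'$ be the orthogonal projector onto the sum of the eigenspaces belonging to $\Lambda'$, and let $\bar r_j$ be the residual after $j$ MINRES iterations started from $P'r_m$. Then $\|r_{m+j}\|\le F\|\bar r_j\|$ for every $j\ge0$.*

*Proof.* Since $g$ divides $p_m$, we have $\bar r_j=P'g(A)v$ with $v\in\mathcal R_{m+j-s}$, and so $f(A)v\in\mathcal R_{m+j}$. Both $f(A)$ and $P'g(A)$ annihilate the eigenspaces of the $\mu_i$, while $|f|\le F|g|$ on $\Lambda'$. Hence $\|r_{m+j}\|\le\|f(A)v\|\le F\|P'g(A)v\|=F\|\bar r_j\|$. $\square$

The following examples are not needed for the proofs. In both of them $m=j=1$, so that the only harmonic Ritz value is $\theta=\|Ar_0\|^2/(r_0^TAr_0)$.

*Example 1.* The condition $\theta\ne\lambda_k$, $k\ge2$, cannot be removed. Take

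$$A=\operatorname{diag}(-1,2,3),\qquad r_0=(1,\sqrt2,1)^T.$$

Then $\theta=18/6=\lambda_3$, and $\bar r_0=(0,\sqrt2/3,0)^T$ is an eigenvector, so that $\bar r_1=0$. On the other hand $r_2\ne0$, because no polynomial in $\mathcal P_2$ vanishes at three points. Thus no finite factor can take the place of $F_1$.

*Example 2.* The factor $F_m$ cannot in general be lowered, even when it stays away from one. For $0<\varepsilon<1$, take

$$A=\operatorname{diag}(-1,\,2-\varepsilon,\,2+\varepsilon),\qquad r_0=(4,1,1)^T.$$

Here $\theta=-2-\varepsilon^2/6$. As $\varepsilon\to0$ we have $F_1\to3/2$, and $\bar r_0=(0,\beta_2,\beta_3)^T$ with $\beta_2,\beta_3\to2$. Put

$$w=\left(\frac{4-\varepsilon^2}{4(9-\varepsilon^2)},\ \frac{2+\varepsilon}{2\varepsilon(3-\varepsilon)},\ -\frac{2-\varepsilon}{2\varepsilon(3+\varepsilon)}\right)^T,\qquad
\bar w=\left(0,\ \frac{2+\varepsilon}{2\varepsilon\beta_2},\ -\frac{2-\varepsilon}{2\varepsilon\beta_3}\right)^T.$$

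Lagrange interpolation gives $w^Tp(A)r_0=p(0)$ whenever $\deg p\le2$. Hence $\mathcal R_2$ is the plane $w^Ty=1$, and $r_2=w/\|w\|^2$. In the same way $\bar r_1=\bar w/\|\bar w\|^2$. It follows that

$$r_2/\varepsilon\to\tfrac32\,(0,1,-1)^T,\qquad \bar r_1/\varepsilon\to(0,1,-1)^T.$$

Therefore $\|r_2\|/(F_1\|\bar r_1\|)\to1$, and both inequalities in the proof of Theorem 1 are asymptotically equalities.
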